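\documentclass{amsart}
\usepackage{amssymb}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{Balloon estimators that integrate exactly to one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Balloon estimators let the bandwidth $h$ depend on the evaluation point, and they usually fail to integrate to one. We show that, for the Gaussian kernel, shifting the kernel centres removes this defect exactly. If $(h^2)''\ge-\pi$ and $\limsup h(x)\sqrt{2\log\log|x|}/|x|<1$, there is a continuous, order-preserving shift, depending only on $h$, that makes the estimate a probability density for every sample. Both constants are sharp: $\pi$ for order-preserving shifts, and $1$ for arbitrary measurable shifts. For small bandwidths on the real line the shift is $hh'$ and the bias is $(h^2f')'/2$, to leading order. We give closed forms for linear and parabolic $h^2$ and determine which of the power-law bandwidths arising from asymmetric kernels can be normalised.
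\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\dots,X_n$ be independent samples from a density $f$, and let $\varphi_v$ be the centred normal density with variance $v$. Hoffmann and Jones \cite{HJ} introduced shifted balloon estimators. For the Gaussian kernel these read
\begin{equation}\label{eq:est}
\hat f(x)=\frac1n\sum_{i=1}^n\varphi_{h^2(x)}\bigl(X_i-m(x)\bigr),\qquad m(x)=x+h^2(x)\delta(x).
\end{equation}
In their work the shift $h^2\delta$ serves to imitate asymmetric kernels, and balloon estimators are classed as improper because they need not integrate to one. We ask whether the shift can make them proper. Given a bandwidth function $h$, is there an $m$ such that Eq.~\eqref{eq:est} is a density whatever the samples are?

There is reason to doubt it, since $m$ must solve a nonlinear integral equation of the first kind with an infinitely smoothing kernel. Yet one solution is implicit in \cite{HJ}. The proper reciprocal inverse Gaussian (RIG) estimator proposed there is treated as an approximate sample-smoothing estimator, but it coincides with Eq.~\eqref{eq:est} for $h^2(x)=\sigma^2x$ and $m(x)=x+\sigma^2$. We show that this is an instance of a general fact. Three lines of earlier work are relevant.

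\emph{Normalising a kernel estimate:} Sample-smoothing estimators attach a bandwidth \cite{TS}, and possibly a shift \cite{JMH}, to each sample and are automatically normalised. So are estimators that exchange the arguments of an asymmetric kernel \cite{JK,HJ}. One may also divide an estimate, or each of its terms, by its integral \cite{GM}. In general these devices give up a property of Eq.~\eqref{eq:est}, namely that the mean of $\hat f(x)$ is an average of values of $f$.

\emph{Doubly stochastic weight functions:} Gaussian copula kernels \cite{JH} have both properties, and so does the diffusion estimator of Botev et al.\ \cite{BGK} with generator $\frac12\frac{d}{dx}h^2\frac{d}{dx}$. The latter is the closest statistical precedent we know of, and it has the same leading bias and variance as our estimator. Its weight function solves a partial differential equation and is only asymptotically Gaussian. We require it to be exactly Gaussian, with exactly the prescribed bandwidth.

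\emph{Stopped Brownian motion:} Root \cite{Root} constructed space-time barriers that give a stopped Brownian motion a prescribed position law. The inverse first-passage problem prescribes the law of the stopping time instead \cite{An,CCCS,EJ}. Nguyen and Nguyen \cite{NN} use Brownian exit laws to move the mixing measure of a normal mixture onto a given curve. In our problem the mixing weights are given and the curve is unknown. It is an inverse first-passage problem with one boundary for each monotone piece of $h$, in which all the boundaries must fit together into a single Root barrier.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:exact} states the existence theorem and its sharpness, and Section~\ref{sec:asym} gives the asymptotics. Examples follow in Section~\ref{sec:app} and a discussion in Section~\ref{sec:disc}. The theorems are proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}

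We write $\varphi=\varphi_1$, $\Phi$ for its distribution function, $\bar\Phi=1-\Phi$ and $G=2\Phi-1$. The normal law is $\NN(m,v)$, a point mass if $v=0$, and $Z$ is a standard normal variable. For large $|x|$ we put $\ell(x)=\sqrt{2\log\log|x|}$. The domain $J$ is either $\R$ or $(0,\infty)$.

\begin{defn}
Let $h:J\to(0,\infty)$ and $m:J\to\R$ be measurable, and let $W(y,x)=\varphi_{h^2(x)}(y-m(x))$. We say that $m$ \emph{normalises} $h$ if
\begin{equation}\label{eq:norm}
\int_J W(y,x)\,dx=1\qquad\text{for every }y\in J.
\end{equation}
\end{defn}

Equivalently, $\hat f$ is a density on $J$ for all samples from $J$. We are mainly interested in non-decreasing $m$, for which the kernel centres keep the order of the evaluation points.

Our construction uses Brownian motion $B$ started from Lebesgue measure, that is, the $\sigma$-finite measure $\PP=\int\PP_z\,dz$, with integral $\EE$. Under $\PP$, each $B_t$ is distributed according to Lebesgue measure. For a stopping time $\tau$, the strong Markov property therefore gives
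\begin{equation}\label{eq:split}
dy=\PP(B_t\in dy,\ \tau>t)+\EE\bigl[\NN(B_\tau,t-\tau)(dy);\ \tau\le t\bigr].
\end{equation}
With $t=T$ this has the form of Eq.~\eqref{eq:norm}, provided that $(B_\tau,\tau)$ is distributed as $(m(x),T-h^2(x))$ under $dx$. We will also use the following consequence of the reflection principle:
\begin{equation}\label{eq:hit}
\PP(B_0>0,\ B\text{ visits }0\text{ by time }t)=\sqrt{2t/\pi}.
\end{equation}

\section{Exact normalisation}\label{sec:exact}

\begin{thm}\label{thm:exist}
Let $h:J\to(0,\infty)$ be continuous, with $h(0+)=0$ if $J=(0,\infty)$. Suppose that
\begin{gather}
h^2(x)+\frac{\pi}{2}x^2\quad\text{is convex on }J,\label{eq:curv}\\
\limsup_{|x|\to\infty}\frac{h(x)\ell(x)}{|x|}<1.\label{eq:growth}
\end{gather}
Then $h$ is normalised by a continuous non-decreasing function $m$.
\end{thm}

The bandwidth need not be small, bounded or differentiable, and it may have infinitely many local extrema. Since Eq.~\eqref{eq:norm} holds for every $y$, the estimate remains a density when $h$ is chosen from the data. The weight function also integrates to one over $y\in\R$. For deterministic $h$, Jensen's inequality thus shows that the mean $\langle\hat f\rangle$ satisfies $\|\langle\hat f\rangle\|_p\le\|f\|_p$ for $1\le p\le\infty$.

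Neither constant in Theorem~\ref{thm:exist} can be increased.

\begin{thm}\label{thm:sharp}
\textup{(a)} Let $J=\R$, $\kappa>0$ and
\[
h^2(x)=\max\Bigl\{1,\ 2-\frac\kappa2\min(x,0)^2\Bigr\},
\]
so that $h$ is bounded and $h^2+\kappa x^2/2$ is convex. Then $h$ is normalised by a non-decreasing function if and only if $\kappa\le\pi$.

\textup{(b)} If $h:J\to(0,\infty)$ is measurable and $\liminf_{|x|\to\infty}h(x)\ell(x)/|x|>1$, then no measurable function normalises $h$.
\end{thm}

The constant $\pi$ comes from Eq.~\eqref{eq:hit}. Near a maximum of $h^2$ with second derivative $-\kappa$, we must stop mass $\sqrt{2t/\kappa}$ on each side within time $t$. A barrier that does not move at all already stops $\sqrt{2t/\pi}$. The main step of the proof shows that the same constant suffices away from the maxima.

\section{Asymptotics}\label{sec:asym}

The next theorem shows that the normalising shift is of order $h^2$, as the definition of a shifted balloon estimator in \cite{HJ} requires, and that its leading term is forced.

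\begin{thm}\label{thm:asym}
Let $h_\sigma^2=\sigma^2g$, where $g:J\to(0,\infty)$ has a bounded Lipschitz derivative. If $J=\R$, put $\gamma=0$. If $J=(0,\infty)$, assume $g(0+)=0$ and put $\gamma=g'(0+)$.

\textup{(a)} For small $\sigma$, the bandwidth $h_\sigma$ is normalised by a continuous non-decreasing $m_\sigma$ such that, uniformly on $J$,
\[
m_\sigma(x)=x+\frac{\sigma^2}{2}\bigl(g'(x)-\gamma\bigr)+o(\sigma^2).
\]
If $f$ is bounded and twice continuously differentiable near $x\in J$, then
\begin{align*}
\bias\hat f(x)&=\frac{\sigma^2}{2}\bigl[(gf')'(x)-\gamma f'(x)\bigr]+o(\sigma^2),\\
\var\hat f(x)&=\frac{f(x)}{2n\sigma\sqrt{\pi g(x)}}+o(n^{-1}\sigma^{-1}).
\end{align*}

\textup{(b)} Suppose that $x+\sigma^2e_\sigma(x)$ normalises $h_\sigma$ along a sequence $\sigma\to0$, where the $e_\sigma$ are uniformly bounded and converge pointwise to $e$. Then $e-g'/2$ is almost everywhere constant.
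\end{thm}

On the real line the shift parameter therefore tends to $\delta=h'/h$. Normalisation leaves the leading variance unchanged, and $\sigma\propto n^{-1/5}$ gives the usual mean squared error $O(n^{-4/5})$. By part (b), an unshifted estimator can be proper for arbitrarily small $\sigma$ only if $g$ is affine.

\section{Application}\label{sec:app}

\subsection{Linear variance}
The RIG density \cite{Sc} integrates to one, which in our notation says that
\begin{equation}\label{eq:rig}
\int_0^\infty\varphi_{\lambda x}(y-x)\,dx=1\qquad(\lambda>0,\ y\ge0).
\end{equation}
Thus $m(x)=x$ normalises $h(x)=\sigma\sqrt x$, in agreement with the expansion in Theorem~\ref{thm:asym}. The proper RIG estimator of \cite{HJ} is the translate $m(x)=x+\sigma^2$, which is normalised for samples exceeding $\sigma^2$.

\subsection{Power laws}
Let $h(x)=\sigma x^p$ on $(0,\infty)$ with $p\ge1/2$, so that $h^2$ is convex. By Theorems~\ref{thm:exist} and \ref{thm:sharp}(b), for every $\sigma>0$, this bandwidth can be normalised if and only if $p<1$. The effective bandwidths tabulated in \cite{HJ} have, to leading order, $p=1/2$ for the gamma and RIG kernels, $p=1$ for the log-normal and Birnbaum-Saunders kernels, and $p=3/2$ for the inverse Gaussian kernel. No shift makes the Gaussian balloon approximations of the last three proper.

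\subsection{Parabolic variance}
Let $0<\kappa<\pi$, let $a>0$ solve $\varphi(a)/\bar\Phi(a)=\sqrt{2/\kappa}$, and put $q=a\sqrt{\kappa/2}$. Then
\begin{equation}\label{eq:par}
\int_{-1}^1\varphi_{\kappa(1-x^2)/2}(y-qx)\,dx=1\qquad(|y|<q).
\end{equation}
This is a form of Neumann's similarity solution of the Stefan problem \cite[Ch.~XI]{CJ}. To verify it, stop $B$ when $|B_t|\le a\sqrt t$. By time reversal and optional stopping, the surviving paths have density $1-\bar\Phi(|y|/\sqrt t)/\bar\Phi(a)$ on $|y|>a\sqrt t$. The mass stopped on each side by time $t$ is therefore $\sqrt t\,\varphi(a)/\bar\Phi(a)=\sqrt{2t/\kappa}$. Hence $(B_\tau,\tau)$ is distributed as $(qx,\kappa x^2/2)$, and Eq.~\eqref{eq:split} at $t=\kappa/2$ gives Eq.~\eqref{eq:par}.

After rescaling, we obtain an explicit proper estimator for samples from a bounded interval, supported on a larger interval. As $\kappa\to0$ we have $q=1-\kappa/2+o(\kappa)$. As $\kappa\uparrow\pi$ we have $q\to0$, so that all kernel centres merge at the critical curvature.

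\section{Discussion}\label{sec:disc}

A Gaussian balloon estimator can keep its bandwidth function and still be a density, under a curvature condition and a growth condition whose constants are optimal. The price is a displacement of the kernel centres which is small compared with the bandwidth.

Some limits of these results should be noted. Theorem~\ref{thm:sharp}(a) shows that $\pi$ is the best universal constant, not that Eq.~\eqref{eq:curv} is necessary for each individual $h$. The exact shift is obtained from a fixed-point theorem, and we give no algorithm for it. We also prove uniqueness only to leading order and up to translation. Exact uniqueness is delicate, because normal mixtures supported on a smooth curve need not be identifiable \cite{NN}. Finally, the proofs use the heat equation in one dimension, and we leave other kernels and higher dimensions open.

\appendix
\section{Proofs}\label{app}

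\subsection{Construction of the barrier}
Let $b:\R\to(0,D]$ be lower semicontinuous with $\inf b>0$. Its \emph{barrier} is the closed set $\{(y,t):t\ge b(y)\}$, and $\tau=\inf\{t:t\ge b(B_t)\}\le D$. Put
\begin{equation}\label{eq:Q}
Q_b(y)=y+\EE\bigl[\one\{B_\tau\le y\}-\one\{B_0\le y\}\bigr].
\end{equation}
The integrand vanishes unless $B$ visits $y$ by time $D$, so Eq.~\eqref{eq:hit} gives $|Q_b(y)-y|\le\sqrt{2D/\pi}$. Moreover,
\[
Q_b(y_2)-Q_b(y_1)=\PP(y_1<B_\tau\le y_2).
\]
Thus $Q_b$ is right-continuous. It is strictly increasing, because the paths that stay in a given interval until time $D$ have positive measure.

By time reversal, $\PP(B_t\in dy,\tau>t)=u(y,t)\,dy$, where
\[
u(y,t)=\PP_y\bigl(b(B_r)>t-r\text{ for all }r\ge0\bigr).
\]
We use this formula for all real $t$. The function $u$ takes values in $[0,1]$, is non-increasing in $t$, and vanishes on the barrier. We call $r\mapsto(B_r,t-r)$ a \emph{backward path}. By the Markov property, $u$ is a martingale along a backward path stopped at the barrier, and it is a continuous solution of the heat equation off the barrier. In particular, this martingale is right-continuous.

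The continuity argument in the first lemma follows Root \cite{Root}.

\begin{lem}\label{lem:fix}
Let $\theta:\R\to(0,D]$ be continuous with $\inf\theta>0$. There is a non-decreasing right-continuous $Q$ such that $Q=Q_b$, where
\begin{equation}\label{eq:b}
b(y)=\min\{\theta(x):Q(y-)\le x\le Q(y)\}.
\end{equation}
\end{lem}

\begin{proof}
The non-decreasing right-continuous functions with $|Q(y)-y|\le\sqrt{2D/\pi}$ form a convex subset of $L^1(e^{-|y|}dy)$, which is compact by Helly's theorem. For each of them, Eq.~\eqref{eq:b} defines a lower semicontinuous $b$, and $Q_b$ lies in the same set. By Schauder's theorem it suffices to prove that $Q\mapsto Q_b$ is continuous.

Let $Q_j\to Q$. Then $Q_j(y)\to Q(y)$ at continuity points of $Q$. Hence the completed graph $\{(y,x):Q(y-)\le x\le Q(y)\}$ contains every accumulation point of the completed graphs of the $Q_j$, and each of its points is a limit of points on them. Since $\theta$ is continuous, the barriers have the same two properties.

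The first property gives $\liminf\tau_j\ge\tau$. By the second, we can choose points $(y_j,t_j)$ in the $j$th barrier that converge to $(B_\tau,\tau)$. For any $\varepsilon>0$, almost every path takes values on both sides of $B_\tau$ at two times in $(\tau,\tau+\varepsilon)$. For large $j$ both times exceed $t_j$, and the path visits $y_j$ between them. Thus $\tau_j\to\tau$ almost everywhere. Dominated convergence in Eq.~\eqref{eq:Q} gives $Q_{b_j}(y)\to Q_b(y)$ whenever $\PP(B_\tau=y)=0$, and hence convergence in $L^1(e^{-|y|}dy)$.
\end{proof}

We want to take $m=Q^{-1}$, so we must exclude jumps of $Q$. The next lemma turns a bound on the slope of $u$ at the barrier into a global bound. It is an intersection comparison in the spirit of Sturm's zero-counting principle (see \cite{Ang}).

\begin{lem}\label{lem:comp}
Let $I$ be a component of $\{y:b(y)>t_0\}$ with finite right endpoint $z$, and let $s_0>0$. If $u(y,t_0)\le(z-y)\sqrt{2/(\pi s_0)}$ on $I$, then
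\begin{equation}\label{eq:erf}
u(y,t_0)\le G\bigl((z-y)/\sqrt{s_0}\bigr)\qquad(y\in I).
\end{equation}
\end{lem}

\begin{proof}
Otherwise $u(y_1,t_0)>G((z-y_1)/\sqrt s)$ for some $y_1\in I$ and $0<s<s_0$. Since $G'(0)=\sqrt{2/\pi}$, the opposite strict inequality holds at some $y_2\in(y_1,z)$. Choose $c\in(y_2,z)$ so close to $z$ that both inequalities persist with $c$ in place of $z$. For $y\le c$ and $0\le r\le s$, let
\[
H(y,r)=u(y,t_0-r)-G\bigl((c-y)/\sqrt{s-r}\bigr),
\]
where the value of $G$ is read as $1$ when $r=s$. Then $H(y_1,0)>0>H(y_2,0)$. We have $H\le0$ on the barrier and at $r=s$, and $H(c,r)\ge0$ for $r<s$. Along a backward path, $H(B_r,r)$ is a bounded right-continuous martingale until the path reaches the barrier, the line $y=c$, or $r=s$.

Start the path at $y_1$ and stop it also when $H\le0$. By optional stopping, it ends with $H>0$ with positive probability. Hence there is a continuous curve $\xi:[0,r_0]\to(-\infty,c]$ with $r_0<s$, $\xi(0)=y_1$, $\xi(r_0)=c$ and $H(\xi(r),r)>0$ throughout. In particular, $\xi$ avoids the barrier.

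The region $\{(y,r):0\le r\le r_0,\ \xi(r)\le y\le c\}$ avoids the barrier too. Indeed, suppose that $b(y)\le t_0-r$ at one of its points. Then $y\notin I$, so $y<y_1$, and $\xi(r')=y$ for some $r'\le r$. This gives $b(\xi(r'))\le t_0-r'$, which is impossible.

A backward path from $y_2$ therefore meets $\xi$ or the line $y=c$ by time $r_0$, before it meets the barrier. Since $H\ge0$ there, $H(y_2,0)\ge0$. This is a contradiction.
\end{proof}

\begin{lem}\label{lem:cont}
In Lemma~\ref{lem:fix}, suppose that $\theta\in C^2$ and $\theta''\le\kappa<\pi$. Then $Q$ is continuous.
\end{lem}

\begin{proof}
Suppose that $x_-=Q(z-)<x_+=Q(z)$. Let $x_*$ minimise $\theta$ on $[x_-,x_+]$, and put
\[
t_0=\theta(x_*)=b(z),\qquad p=|\theta'(x_*)|,\qquad t_\pm=\theta(x_\pm),\qquad d_\pm=|x_\pm-x_*|.
\]
By Eq.~\eqref{eq:b}, $b(y)\to t_\pm$ as $y\to z\pm$. The event $B_{t_0}=z$ is null, so
\[
d_-+d_+=\PP(B_\tau=z)=M_-+M_+,\qquad M_\pm=\PP\bigl(B_\tau=z,\ \pm(B_{t_0}-z)>0\bigr).
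\]
We obtain a contradiction by showing that $M_\pm\le d_\pm$, strictly if $d_\pm>0$. By reflection it suffices to treat $M_-$.

For a path counted in $M_-$, we have $\tau>t_0$, and $\tau$ is the first visit to $z$ after $t_0$. Letting $t\uparrow\tau$ in $t<b(B_t)$ gives $\tau\le t_-$. If $t_-=t_0$, then $M_-=0$ and we are done. Assume that $t_->t_0$. Then $d_->0$, the point $z$ is the right endpoint of a component $I$ of $\{b>t_0\}$, and the paths counted in $M_-$ have $B_{t_0}\in I$.

We claim that Eq.~\eqref{eq:erf} holds with $s_0=p^2/(2\pi)$. For $p=0$ its right-hand side is read as $1$, and there is nothing to prove. If $p>0$, then $x_*=x_+$ and $\theta'(x_+)=-p$. For small $\eta>0$ let $x_1=Q(z+\eta)>x_+$ and $t_1=\theta(x_1)$. Since $\theta$ decreases near $x_+$, we have $t_1=b(z+\eta)<t_0$, and $(t_0-t_1)/(x_1-x_+)\to p$ as $\eta\to0$.

Let $A=\{\tau>t_1,\ B_{t_1}<z+\eta\}$. After time $t_1$, no surviving path crosses $z+\eta$. For $t\ge t_1$, the surviving paths in $A$ therefore have density $u(y,t)\one\{y<z+\eta\}$. Let $\psi$ vanish near $-\infty$, with $\psi''$ smooth, non-negative and compactly supported in $I$. It\^o's formula and the monotonicity of $u$ in time give
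\begin{align*}
\EE[\psi(B_\tau);A,\ \tau\le t_0]
&=\int_{-\infty}^{z+\eta}\psi(y)\,[u(y,t_1)-u(y,t_0)]\,dy+\frac12\int_{t_1}^{t_0}\!\!\int\psi''u\,dy\,dt\\
&\ge\frac{t_0-t_1}{2}\int\psi''(y)u(y,t_0)\,dy.
\end{align*}
Up to a null set, no path is stopped in $I\cup\{z\}$ by time $t_0$. The left-hand side is thus at most $\psi(z+\eta)\PP(z<B_\tau\le z+\eta)=\psi(z+\eta)(x_1-x_+)$. Letting $\eta\to0$, we find
\[
\int\psi''(y)u(y,t_0)\,dy\le\frac2p\psi(z)=\frac2p\int\psi''(y)(z-y)\,dy.
\]
Hence $u(y,t_0)\le2(z-y)/p$ on $I$, and Lemma~\ref{lem:comp} proves the claim.

The function $G((z-y)/\sqrt{s_0})$ is the density at time $s_0$ of Brownian motion started from Lebesgue measure on $(-\infty,z)$ and killed at $z$. So $M_-$ is at most the mass which that process loses during a further time $t_--t_0$. By Eq.~\eqref{eq:hit} and $t_--t_0\le pd_-+\kappa d_-^2/2$,
\[
M_-\le\sqrt{\frac{2(s_0+t_--t_0)}{\pi}}-\sqrt{\frac{2s_0}{\pi}}
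\le\sqrt{\frac{p^2}{\pi^2}+\frac{2pd_-}{\pi}+\frac{\kappa}{\pi}d_-^2}-\frac p\pi<d_-.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:bdd}
Let $v\in C^2(\R)$ be bounded with $\inf v''>-\pi$, and let $T>\sup v$. There are a barrier and an increasing homeomorphism $m$ of $\R$ such that $b(m(x))=T-v(x)$ and $(B_\tau,\tau)$ is distributed as $(m(x),T-v(x))$ under $dx$. They have the following properties.

For $s<T$,
\begin{equation}\label{eq:mix}
dy=u(y,T-s)\,dy+\int_{\{v\ge s\}}\NN\bigl(m(x),v(x)-s\bigr)(dy)\,dx.
\end{equation}
For $x_1<x_2$ and $k>0$,
\begin{equation}\label{eq:inc}
m(x_2)-m(x_1)\ge G(k)(x_2-x_1)-2k\Bigl(\max_{[x_1,x_2]}v-\min_{[x_1,x_2]}v\Bigr)^{1/2}.
\end{equation}
For $s\le v(x_1)$,
\begin{equation}\label{eq:flux}
m(x_1)-x_1=\int_{\{v>s\}}\biggl[\Phi\biggl(\frac{m(x_1)-m(x)}{\sqrt{v(x)-s}}\biggr)-\one\{x\le x_1\}\biggr]dx.
\end{equation}
\end{lem}

Eq.~\eqref{eq:flux} is an analogue of the classical integral equations for first-passage times \cite{Pe}.

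\begin{proof}
Apply Lemmas~\ref{lem:fix} and \ref{lem:cont} to $\theta=T-v$, and let $m=Q^{-1}$. Then $Q(B_\tau)$ is distributed according to Lebesgue measure. The function $b=\theta\circ Q$ is continuous, so $\tau=\theta(Q(B_\tau))$. This gives the law of $(B_\tau,\tau)$, and Eq.~\eqref{eq:split} becomes Eq.~\eqref{eq:mix}.

For Eq.~\eqref{eq:inc}, let $s$ and $s+w^2$ be the minimum and maximum of $v$ on $[x_1,x_2]$, with $w\ge0$. Evaluate Eq.~\eqref{eq:mix} on $[m(x_1)-kw,m(x_2)+kw]$. Each $x\in[x_1,x_2]$ gives this interval mass at least $G(k)$.

For Eq.~\eqref{eq:flux}, let $y=m(x_1)$ and $t=T-s\ge b(y)$. By symmetry, $\EE[\one\{B_t\le y\}-\one\{B_0\le y\}]=0$. Together with Eq.~\eqref{eq:Q}, this gives
\[
y-x_1=\EE\bigl[\one\{B_t\le y\}-\one\{B_\tau\le y\}\bigr].
\]
Paths with $\tau\ge t$ do not contribute, because they avoid $y$ during $[t,\tau)$ and $\PP(B_\tau=y)=0$. The strong Markov property on $\{\tau<t\}$ gives the result.
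\end{proof}

\subsection{Existence}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Let $v=h^2$, extended by zero outside $J$. For later use, we rely only on the following properties of $v:\R\to\R$: the function $v+\pi x^2/2$ is convex, $\{v>0\}=J$, and $|v(x)|^{1/2}\le c_0|x|/\ell(x)$ for large $|x|$, where $c_0<1$.

\emph{Approximation.} We have $v=o(x^2)$. Comparing the one-sided derivatives of $v+\pi x^2/2$ with difference quotients of step $\pm\varepsilon|x|$ gives $v'=o(|x|)$. Let $\chi:\R\to[0,1]$ be smooth, compactly supported and equal to one near zero. Then $(v(x)\chi(x/R))''\ge-\pi-o(1)$ in the sense of distributions as $R\to\infty$. Let $v_j$ be a sufficiently fine mollification of $(1-1/j)v(x)\chi(x/R_j)$, where $1\le R_j\to\infty$ sufficiently fast. Then $v_j$ is smooth and bounded, $\inf v_j''>-\pi$, $|v_j|\le|v|+1$, and $v_j\to v$ locally uniformly.

Apply Lemma~\ref{lem:bdd} to $v_j$ with $T_j>\max(j,\sup v_j)$. Subtract a constant from the resulting homeomorphism to obtain $m_j$ with $m_j(0)=0$, and translate the barrier accordingly. This preserves the description of the law of $(B_\tau,\tau)$ and Eqs.~\eqref{eq:mix} and \eqref{eq:inc}.

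\emph{Tails.} Fix $K>0$ and $c_0<c_1<c_2<1$, and let $I_j=[m_j(-K),m_j(K)]$. By Eq.~\eqref{eq:inc} with $G(k)>c_2$, there is $R>K$, independent of $j$, such that $|y-m_j(x)|\ge c_2|x|$ for $y\in I_j$ and $|x|>R$. The function $w\mapsto\varphi_w(d)$ increases on $(0,d^2)$. After enlarging $R$, we thus have, for such $x,y$ and $0<w\le|v(x)|+1$,
\begin{equation}\label{eq:tail}
\varphi_w(y-m_j(x))\le\rho(x):=\frac{\ell(x)}{c_1|x|(\log|x|)^{(c_2/c_1)^2}},\qquad\int_{|x|>R}\rho\le\frac12.
\end{equation}

\emph{Compactness.} Fix $s>1+\max_{|x|\le R}|v(x)|$ and let $j>s$. Only $|x|>R$ contributes to the integral in Eq.~\eqref{eq:mix}, so the survival density at time $T_j-s$ is at least $1/2$ almost everywhere on $I_j$. The barrier over $I_j$ begins before time $T_j+s$. A surviving path that remains in a subinterval of $I_j$ for a further time $2s$ is therefore stopped in that subinterval. Hence, for $-K\le x<x'\le K$,
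\[
x'-x\ge\tfrac12\,\omega\bigl(m_j(x')-m_j(x)\bigr),\qquad\omega(d)=\PP(0<B_r<d\text{ for all }r\le2s).
\]
Since $\omega$ is positive and non-decreasing on $(0,\infty)$, the $m_j$ are equicontinuous on $[-K,K]$. A subsequence converges locally uniformly to a continuous non-decreasing $m$ with $m(0)=0$. By the tail estimate, $m(x)\to\pm\infty$ as $x\to\pm\infty$.

\emph{The limit.} Let $\psi$ be continuous with compact support in $J$, and choose $K$ so that $I_j$ contains this support for large $j$. The preimages of the support under $m_j$ eventually lie in a fixed compact subset of $J$, on which $v_j>0$. The survival density at time $T_j$ then vanishes on the support, and Eq.~\eqref{eq:mix} with $s=0$ gives
\[
\int\psi=\int_{\{v_j\ge0\}}\bigl\langle\psi\bigl(m_j(x)+v_j(x)^{1/2}Z\bigr)\bigr\rangle\,dx.
\]
For $x\notin J$ the integrand tends to zero, because $m(x)\le0$ and $v(x)\le0$. Dominated convergence, using Eq.~\eqref{eq:tail}, yields Eq.~\eqref{eq:norm} for almost every $y\in J$.

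Finally, for $y$ in a compact subset of $J$, the weight $W(y,x)$ is at most $\rho(x)$ for large $|x|$ and is bounded for the remaining $x$. On the half-line, boundedness near $x=0$ follows from $m(0)=0$. The integral in Eq.~\eqref{eq:norm} is thus continuous in $y$, and it equals one everywhere on $J$.
\end{proof}

\subsection{Sharpness}
We use the complex-variable form of Hardy's uncertainty principle \cite{Ha}, \cite[Lemma~2.1]{SS}: an entire function with $|F(\zeta)|\le Ce^{|\zeta|^2/2}$ on $\mathbb C$ and $|F(y)|\le Ce^{-y^2/2}$ on $\R$ is a constant multiple of $e^{-\zeta^2/2}$. Hardy's principle is also applied to normal mixtures in \cite{NN}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) For $\kappa\le\pi$, apply Theorem~\ref{thm:exist}. Conversely, let a non-decreasing $m$ normalise $h$. By translation we may assume $m(0)=0$. Put $a=\sqrt{2/\kappa}$, and let $\mu$ and $\nu$ be the images under $m$ of Lebesgue measure on $(0,\infty)$ and $(-\infty,-a)$. They are carried by $[0,\infty)$ and $(-\infty,0]$, respectively. Define
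\[
S(y)=\int_{-a}^0\varphi_{1-x^2/a^2}(y-m(x))\,dx.
\]
Since $(1-x^2/a^2)^{-1/2}$ is integrable, $S$ is continuous and $S(y)\le Ce^{-y^2/2}$ for $y\ge0$.

Eq.~\eqref{eq:norm} states that $\varphi*(\varphi*\mu+S+\nu)=1$. In particular, $\mu$ and $\nu$ have uniformly bounded mass on unit intervals. Convolution with $\varphi$ is injective on tempered distributions, so $\varphi*\mu+S=1$ on $(0,\infty)$.

Let $\mu_0=\mu-\one_{[0,\infty)}\,dy$ and $F=\varphi*\mu_0$. Then $F$ is entire and $|F(\zeta)|\le Ce^{(\operatorname{Im}\zeta)^2/2}$. For $y>0$ we have $F=\bar\Phi-S=O(e^{-y^2/2})$. For $y\le0$ we have $|F(y)|\le\varphi(y)\int e^{-z^2/2}|\mu_0|(dz)$, because $\mu_0$ is carried by $[0,\infty)$. By Hardy's principle, $F=c\varphi$. Thus $\mu_0$ is a point mass at zero of size $c=\mu(\{0\})\ge0$.

Now $S=\bar\Phi-c\varphi\ge0$ on $(0,\infty)$ and $\bar\Phi/\varphi\to0$, so $c=0$. Each normal density in $S$ gives mass at most $1/2$ to $(0,\infty)$. Therefore
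\[
\frac1{\sqrt{2\pi}}=\int_0^\infty\bar\Phi=\int_0^\infty S\le\frac a2,
\]
which means that $\kappa\le\pi$.

(b) Suppose that $m$ normalises $h$, and that $h(x)\ge c|x|/\ell(x)$ for large $|x|$, with $c>1$. After subtracting a positive constant from $m$, Eq.~\eqref{eq:norm} also holds at $y=0$. Choose $\alpha\in(1/c,1)$, put $\beta_0=1/(c\alpha)$, and choose $\beta\in(\beta_0,1)$.

Average Eq.~\eqref{eq:norm} over $y\in J\cap[-R,R]$, with $R$ large. The points $|x|\le\alpha R$ contribute at most $\alpha$. For the others we have $R/h(x)\le\beta_0\ell(x)$. With $z=|m(x)|/h(x)$ and $|y|\le R$, the weight $W(y,x)$ is bounded by each of
\[
h^{-1}\varphi\bigl((z-R/h)_+\bigr),\qquad e^{zR/h}W(0,x),\qquad e^{z^2/2}W(0,x).
\]

Consider first $|x|\ge R\log R$. If $z\le3\ell$, then $zR/h\le3R\ell^2/|x|\le1$, so $W(y,x)\le eW(0,x)$. If $z>3\ell$, then $W(y,x)\le\ell(x)|x|^{-1}(\log|x|)^{-4}$. Both bounds are integrable at infinity, so this range contributes $o(1)$.

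Consider next $\alpha R<|x|<R\log R$. If $z\ge\beta\ell$, then
\[
W(y,x)\le\ell(x)|x|^{-1}(\log|x|)^{-(\beta-\beta_0)^2}.
\]
These points contribute $O\bigl((\log\log R)^{3/2}(\log R)^{-(\beta-\beta_0)^2}\bigr)=o(1)$. If $z<\beta\ell$, then $W(y,x)\le2(\log R)^{\beta^2}W(0,x)$.

Take $R=R_k=\exp(k^{1/\beta^2})$, and let $w_k$ be the integral of $W(0,x)$ over $\alpha R_k<|x|<R_k\log R_k$. We have shown that $1\le\alpha+2kw_k+o(1)$. These ranges are disjoint for large $k$, so $\sum w_k<\infty$ and $\liminf kw_k=0$. This contradicts $\alpha<1$.
\end{proof}

\subsection{Asymptotics}

\begin{lem}\label{lem:small}
For every $\varepsilon>0$ there is $\kappa\in(0,\pi)$ with the following property. If $v$ and $m$ are as in Lemma~\ref{lem:bdd}, with $|v''|\le\kappa$ and $|v'|\le L$ for some $L>0$, then $|m(x)-x-v'(x)/2|\le\varepsilon L$ for all $x$.
\end{lem}

\begin{proof}
We use only that $m$ is an increasing homeomorphism satisfying Eqs.~\eqref{eq:inc} and \eqref{eq:flux}. These properties and the bound on $v''$ are preserved by reflection and by passing to
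\[
\frac{v(x_0+Lx)-v(x_0)}{L^2},\qquad\frac{m(x_0+Lx)-x_0}{L}.
\]
If the lemma fails, there are therefore pairs $(v_j,m_j)$ with $|v_j'|\le1$, $v_j(0)=0$, $\sup|v_j''|\to0$ and $v_j'(0)\to\lambda\ge0$, for which $m_j(0)$ stays away from $\lambda/2$. Note that $v_j(x)\to\lambda x$ locally in $C^1$.

Put $r=|x-x_1|$ and $A=v_j(x_1)-s$. By Eq.~\eqref{eq:inc} with $k=1$, the integrand in Eq.~\eqref{eq:flux} has absolute value at most
\begin{equation}\label{eq:dom}
\bar\Phi\Bigl(\bigl(G(1)r-2\sqrt r\bigr)_+\big/\sqrt{r+A}\Bigr),
\end{equation}
which decays exponentially in $r$, uniformly for bounded $A$. Taking $A=0$ shows that $m_j(x)-x$ is bounded uniformly in $j$ and $x$. By Helly's theorem we may assume that $m_j\to m$ pointwise, with $m$ non-decreasing. We show that $m(0)=\lambda/2$, which is a contradiction.

If $\lambda=0$, then Eq.~\eqref{eq:inc} shows that $m$ is strictly increasing. The integrand in Eq.~\eqref{eq:flux} with $x_1=s=0$ then tends to zero for $x\ne0$, so $m(0)=0$.

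Let $\lambda>0$. Fix $x_0$ and $y>m(x_0)$, and take $x_1=m_j^{-1}(y)$ and $s=v_j(x_0)$ in Eq.~\eqref{eq:flux}. This is allowed for large $j$, because $x_1$ is bounded and exceeds $x_0$. Pass to a subsequence along which $x_1$ converges. Dominated convergence, using Eq.~\eqref{eq:dom}, gives
\begin{equation}\label{eq:lim}
y-x_0=\int_0^\infty\bar\Phi\biggl(\frac{m(x_0+r)-y}{\sqrt{\lambda r}}\biggr)dr.
\end{equation}
This extends to $y=m(x_0)$ by continuity. By Tonelli's theorem we may differentiate in $y$, so that
\begin{equation}\label{eq:limd}
1=\int_0^\infty\varphi_{\lambda r}(m(x_0+r)-y)\,dr\qquad\text{for almost every }y>m(x_0).
\end{equation}
Also, integrating Eq.~\eqref{eq:rig} over $0<y<\eta$ and using $\int_0^\infty\bar\Phi(\sqrt{r/\lambda})\,dr=\lambda/2$ gives
\begin{equation}\label{eq:wave}
\int_0^\infty\bar\Phi\biggl(\frac{r-\eta}{\sqrt{\lambda r}}\biggr)dr=\eta+\frac\lambda2\qquad(\eta\ge0).
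\end{equation}

The function $\Delta\mapsto\bar\Phi(\Delta/\sqrt{\lambda r})-\lambda\varphi_{\lambda r}(\Delta)$ has derivative $(\Delta/r-1)\varphi_{\lambda r}(\Delta)$, so it is smallest at $\Delta=r$. Subtract $\lambda$ times Eq.~\eqref{eq:limd} from Eq.~\eqref{eq:lim} and bound the integrand by this minimum. Eqs.~\eqref{eq:rig} and \eqref{eq:wave} then give $y-x_0-\lambda\ge\lambda/2-\lambda$. Letting $y\downarrow m(x_0)$, we obtain $m(x_0)\ge x_0+\lambda/2$ for every $x_0$.

Now put $\eta=m(0)-\lambda/2\ge0$. The last inequality and monotonicity give $m(r)-m(0)\ge(r-\eta)_+$ for $r>0$. By Eq.~\eqref{eq:lim} with $x_0=0$ and $y=m(0)$,
\[
\eta+\frac\lambda2\le\int_0^\infty\bar\Phi\biggl(\frac{(r-\eta)_+}{\sqrt{\lambda r}}\biggr)dr.
\]
If $\eta>0$, the right-hand side is strictly smaller than the integral in Eq.~\eqref{eq:wave}. Hence $\eta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
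(a) On the half-line, extend $g$ by $g(x)=\gamma x\le0$ for $x\le0$. In both cases $g'$ is then bounded and Lipschitz on $\R$. For small $\sigma$, the function $v=\sigma^2g$ has the three properties used in the proof of Theorem~\ref{thm:exist}. The approximations constructed there satisfy $v_j'\to v'$ pointwise and $|v_j'|,|v_j''|\le C\sigma^2$, where $C$ depends only on $g$ and $\chi$.

Given $\varepsilon>0$, Lemma~\ref{lem:small} applies to all $v_j$ once $\sigma$ is small. After the translation that makes $m_j(0)=0$, it gives
\[
\bigl|m_j(x)-x-\tfrac12\bigl(v_j'(x)-v_j'(0)\bigr)\bigr|\le2C\varepsilon\sigma^2.
\]
Letting $j\to\infty$ proves the expansion on the half-line. On $\R$ we add the constant $\sigma^2g'(0)/2$ to the limit, which preserves Eq.~\eqref{eq:norm}.

The bias follows from Taylor's formula applied to $\langle\hat f(x)\rangle=\langle f(m_\sigma(x)+h_\sigma(x)Z)\rangle$. For the variance, the identity $\varphi_v^2=\varphi_{v/2}/(2\sqrt{\pi v})$ gives
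\[
n\var\hat f(x)=\frac{\langle f(m_\sigma(x)+h_\sigma(x)Z/\sqrt2)\rangle}{2\sqrt\pi\,h_\sigma(x)}-\langle\hat f(x)\rangle^2,
\]
and the numerator tends to $f(x)$. Both expansions agree with the general formulae in \cite[Section~3]{HJ}.

(b) Let $\psi$ be smooth with compact support in $J$. By Eq.~\eqref{eq:norm},
\[
\int_J\sigma^{-2}\bigl[\langle\psi(x+\sigma^2e_\sigma(x)+h_\sigma(x)Z)\rangle-\psi(x)\bigr]dx=0.
\]
By Taylor's formula, the integrand is uniformly bounded on bounded sets and converges to $e\psi'+g\psi''/2$. For large $|x|$, Markov's inequality for $Z^4$ bounds it by $C\sigma^2g(x)^2/x^4=O(x^{-2})$. Dominated convergence and integration by parts give $\int(e-g'/2)\psi'=0$, which proves the claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{HJ} T. Hoffmann and N. Jones, Unified treatment of the asymptotics of asymmetric kernel density estimators, arXiv:1512.03188 (2015).
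\bibitem{TS} G. R. Terrell and D. W. Scott, Variable kernel density estimation, \emph{Ann. Statist.} 20 (1992), 1236--1265.
\bibitem{JMH} M. C. Jones, I. J. McKay and T.-C. Hu, Variable location and scale kernel density estimation, \emph{Ann. Inst. Statist. Math.} 46 (1994), 521--535.
\bibitem{JK} Y. Jeon and J. H. T. Kim, A gamma kernel density estimation for insurance loss data, \emph{Insurance Math. Econom.} 53 (2013), 569--579.
\bibitem{GM} C. Gouri\'eroux and A. Monfort, (Non) consistency of the beta kernel estimator for recovery rate distribution, CREST working paper (2006).
\bibitem{JH} M. C. Jones and D. A. Henderson, Kernel-type density estimation on the unit interval, \emph{Biometrika} 94 (2007), 977--984.
\bibitem{BGK} Z. I. Botev, J. F. Grotowski and D. P. Kroese, Kernel density estimation via diffusion, \emph{Ann. Statist.} 38 (2010), 2916--2957.
\bibitem{Root} D. H. Root, The existence of certain stopping times on Brownian motion, \emph{Ann. Math. Statist.} 40 (1969), 715--718.
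\bibitem{An} S. V. Anulova, Markov times with given distribution for a Wiener process, \emph{Teor. Veroyatnost. i Primenen.} 25 (1980), 366--369.
\bibitem{CCCS} X. Chen, L. Cheng, J. Chadam and D. Saunders, Existence and uniqueness of solutions to the inverse boundary crossing problem for diffusions, \emph{Ann. Appl. Probab.} 21 (2011), 1663--1693.
\bibitem{EJ} E. Ekstr\"om and S. Janson, The inverse first-passage problem and optimal stopping, \emph{Ann. Appl. Probab.} 26 (2016), 3154--3177.
\bibitem{NN} N. N. Nguyen and X. Nguyen, Identifiability of infinite location-scale Gaussian mixtures, arXiv:2611.29836 (2026).
\bibitem{Sc} O. Scaillet, Density estimation using inverse and reciprocal inverse Gaussian kernels, \emph{J. Nonparametr. Stat.} 16 (2004), 217--226.
\bibitem{CJ} H. S. Carslaw and J. C. Jaeger, \emph{Conduction of Heat in Solids}, 2nd ed., Oxford University Press, 1959.
\bibitem{Ang} S. Angenent, The zero set of a solution of a parabolic equation, \emph{J. Reine Angew. Math.} 390 (1988), 79--96.
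\bibitem{Pe} G. Peskir, On integral equations arising in the first-passage problem for Brownian motion, \emph{J. Integral Equations Appl.} 14 (2002), 397--423.
\bibitem{Ha} G. H. Hardy, A theorem concerning Fourier transforms, \emph{J. London Math. Soc.} 8 (1933), 227--231.
\bibitem{SS} A. Sitaram and M. Sundari, An analogue of Hardy's theorem for very rapidly decreasing functions on semi-simple Lie groups, \emph{Pacific J. Math.} 177 (1997), 187--200.
\end{thebibliography}

\end{document}
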